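# SHARP CONDITIONS ON THE QUASI DISTANCE IN THE GENERALIZED PROXIMAL LINEARIZED ALGORITHM FOR DC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized proximal linearized algorithm minimizes a difference $g-h$ of convex functions, with the square of a quasi distance $q$ as regularization. Its known theory requires $q$ to be equivalent to the Euclidean distance. We determine how far this can be relaxed.

For continuous $q$ and parameters bounded away from zero, cluster points interior to $\operatorname{dom}h$ are critical for all $g,h$ if and only if $q$ is *flat*: $\liminf_{t\downarrow0}q^2(x,x+tv)/t=0$ for all $x,v$. Suppose next that $q$ is only known to lie between definable moduli $\varphi$ and $\omega$ of the Euclidean distance, that the dimension is at least two, and that the parameters are also bounded above. Then bounded runs converge to a critical point for all such $q$ and all definable, possibly nonsmooth, $g,h$ if and only if $\omega^2(t)=o(t)$ and either $\omega(t)=O(t)$ or $\omega=O(\varphi)$.

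On definable data, a safeguarded version converges to a critical point for every continuous flat $q$, provided the parameters are bounded away from zero and there is a cluster point interior to $\operatorname{dom}h$. An application to hiring and firing costs is included.

**Keywords:** Proximal point algorithm, DC functions, quasi distance, o-minimal structure, limit of the firm.

**MSC[2010]:** 90C26, 65K10, 49J52, 03C64

## 1. Introduction

The proximal point method of Martinet [1] and Rockafellar [2] replaces a minimization problem by a sequence of regularized ones. For a DC function $f=g-h$, each step can be simplified by linearizing $h$; see Sun et al. [3]. In another direction, Moreno et al. [4] and Bento and Soubeyran [5] regularized with a quasi distance $q$, which models asymmetric costs of change. Souza, Oliveira and Soubeyran [6] (see also [7]) combined the two ideas in the generalized proximal linearized algorithm (GPLA)

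$$w^k\in\partial h(x^k),\qquad x^{k+1}\in\arg\min_{y}\Big\{g(y)-\langle w^k,y-x^k\rangle+\frac1{2\lambda_k}q^2(x^k,y)\Big\}.\tag{1}$$

Their main result [6, Theorems 3 and 6] states that cluster points are critical when $\{\lambda_k\}$ is bounded above and away from zero and

$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|\tag{2}$$

for some $\alpha,\beta>0$. They obtain convergence of the whole sequence if, in addition, $\nabla h$ is Lipschitz and $f$ has the Kurdyka–Łojasiewicz (KL) property [6, Remark 5].

More is known in the Euclidean case. Le Thi et al. [8] proved convergence of the DC algorithm on subanalytic data with one smooth component. Banert and Boţ [9] and Liu et al. [10] removed smoothness by applying the KL inequality to a primal-dual function. For the proximal method without linearization, [5] allows nonlinear functions of a quasi distance satisfying (2).

There is also a metric theory [11, 12], which assumes a KL inequality for the metric slope. It does not reach a distance such as $\|x-y\|^{2/3}$, for which every locally Lipschitz function has slope zero. Yet such distances describe economies of scale in adjustment costs, and (2) excludes them, as it excludes free firing.

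The purpose of this paper is to replace (2) by conditions that are necessary as well as sufficient. We obtain three results.

* **Criticality (Theorem 1).** Let $q$ be continuous and $\inf\lambda_k>0$. Cluster points in $\operatorname{int}(\operatorname{dom}h)$ are critical for all convex $g,h$ exactly when $q$ is flat.
* **Convergence (Theorem 3).** Let $n\ge2$, and let $\{\lambda_k\}$ be bounded above and away from zero. We classify the bounds $\alpha\varphi(\|x-y\|)\le q(x,y)\le\beta\omega(\|x-y\|)$, with definable moduli, that make all bounded runs on definable data converge to a critical point. The lower bound in (2) turns out to be superfluous. A non-Lipschitz upper bound works exactly when $\omega^2(t)=o(t)$ and the lower bound has the same order.
* **A safeguard (Theorem 4).** One adaptive term in the subproblem removes the need for such bounds. On definable data, a run with a cluster point in $\operatorname{int}(\operatorname{dom}h)$ then converges, and its limit is critical if $q$ is continuous and flat and $\inf\lambda_k>0$.

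The positive results allow inexact steps. None of them requires $g$ or $h$ to be differentiable, or $q$ to be definable.

Section 2 collects the preliminaries. Section 3 presents the algorithm and treats cluster points, and Section 4 treats the whole sequence. The safeguarded version is in Section 5. Section 6 applies the results to the size of a firm, and Section 7 concludes.

## 2. Preliminaries

Throughout, $g,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, with $\operatorname{dom}g\subset\operatorname{dom}h$. The function $f=g-h$ equals $+\infty$ outside $\operatorname{dom}g$ and is bounded from below. The symbols $o$ and $O$ refer to $t\downarrow0$ unless another variable is indicated.

### 2.1. Difference of convex functions

A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$. We use three standard facts [13]: the graph of $\partial h$ is closed, $\partial h$ is locally bounded on $\operatorname{int}(\operatorname{dom}h)$, and the Euclidean proximal mapping $\operatorname{prox}_g$ is nonexpansive.

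For $x\in\operatorname{dom}g$ and $w\in\partial h(x)$, put

$$G_{x,w}(y)=g(y)-h(x)-\langle w,y-x\rangle .$$

This convex function majorizes $f$ and equals $f$ at $x$. Define

$$E(x,w)=f(x)-\min_y\Big\{G_{x,w}(y)+\tfrac12\|y-x\|^2\Big\},\qquad v(x,w)=\operatorname{prox}_g(x+w)-x .$$

Write $E$ and $v$ for short. The minimum is attained at $x+v$, and $w-v\in\partial g(x+v)$. The subgradient inequality gives $f(x)-G_{x,w}(x+v)\ge\|v\|^2$. Together with convexity, this yields

$$E\ge\tfrac12\|v\|^2,\qquad G_{x,w}(x+tv)\le f(x)-t\big(E+\tfrac12\|v\|^2\big)\quad\forall t\in[0,1].\tag{3}$$

**Proposition 1.** *If $0\le\ell\le\kappa\le\sqrt E$, there is $y$ with $\|y-x\|\le\ell$ and $G_{x,w}(y)\le f(x)-\kappa\ell$.*

*Proof.* If $\|v\|\le\ell$, take $t=1$ in (3) and use $E\ge\kappa\ell$. Otherwise take $t=\ell/\|v\|$ and use $E+\frac12\|v\|^2\ge\sqrt{2E}\,\|v\|$. □

### 2.2. Definable functions

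Fix an o-minimal structure on the real field, for instance the semialgebraic or the globally subanalytic sets. We need the following properties [14].

* First-order formulas built from definable sets define definable sets.
* A definable subset of $\mathbb R$ is a finite union of points and intervals.
* A definable family of nonempty sets has a definable selection.
* A definable function on $(0,\eta)$ is $C^2$ and monotone on a smaller interval $(0,\eta')$. Applying this to its derivative, we may also take it convex or concave there.

**Definition 1.** A function is *tame* if its restriction to every closed ball is definable.

The next inequality is all that we require of tame data for the positive results. It plays the role of the primal-dual KL inequalities in [9, 10]. Its proof follows Kurdyka's talweg method [15].

**Proposition 2.** *Let $g,h$ be tame, $R>0$ and $f^*\in\mathbb R$. There are $\eta>0$ and a nonincreasing integrable function $\mu:(0,\eta)\to[1,\infty)$ such that*

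$$\mu(f(x)-f^*)\sqrt{E(x,w)}\ge1$$

*whenever $w\in\partial h(x)$, $\|x\|\le R$, $\|w\|\le R$ and $0<f(x)-f^*<\eta$.*

*Proof.* Let $S_r$ be the set of pairs $(x,w)$ with $w\in\partial h(x)$, $\|x\|,\|w\|\le R$ and $f(x)=f^*+r$. This family is definable, because the subgradient inequality need only be tested on the ball of radius $R+1$. The function $E$ is definable on it, because $\operatorname{prox}_g(x+w)$ stays in a fixed ball.

If $S_r$ is empty for all small $r>0$, there is nothing to prove. Otherwise it is nonempty for all small $r>0$. Put $e(r)=\inf_{S_r}E$, and select definably $(x(r),w(r))\in S_r$ with $E(x(r),w(r))\le e(r)+r^2$.

Near $0$, the coordinates of this curve are $C^1$, monotone and bounded, so its speed is integrable. The speed is also monotone there. Hence it has a nonincreasing integrable majorant $\mu_0\ge1$.

Fix a small $r$, and let $M=\mu_0(r/2)$ and $0<\varepsilon\le r/2$. Write $(x,w)$ and $(x',w')$ for the points of the curve at $r$ and $r-\varepsilon$. Then $\|x'-x\|^2+\|w'-w\|^2\le M^2\varepsilon^2$. Since $w'\in\partial h(x')$,

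$$G_{x,w}(x')=f(x')+h(x')-h(x)-\langle w,x'-x\rangle\le f(x)-\varepsilon+\langle w'-w,x'-x\rangle .$$

Testing the definition of $E$ with $y=x'$ gives $e(r)+r^2\ge\varepsilon-M^2\varepsilon^2$. Choose $\varepsilon=\frac12\min\{r,M^{-2}\}$ and define $\mu(r)=4\max\{r^{-1/2},\mu_0(r/2)\}$. Then

$$e(r)+r^2\ge\varepsilon/2=4/\mu(r)^2 .$$

The function $\mu$ is nonincreasing and integrable, so $r\mu(r)\to0$. Thus $e(r)\ge1/\mu(r)^2$ for small $r$. □

### 2.3. Quasi distance

**Definition 2.** A *quasi distance* is a function $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality, and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$. It is *flat* if

$$\liminf_{t\downarrow0}\frac{q^2(x,x+tv)}{t}=0\qquad\forall x,v\in\mathbb R^n .$$

A *modulus* is a continuous, concave, strictly increasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. Then $\omega(t)/t$ is nonincreasing, and $\omega(\|x-y\|)$ is a distance. Let $\omega$ be a modulus, and let $\varphi$ be a modulus or zero.

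**Condition $(\varphi,\omega)$:** For each bounded set $B$ there are $\alpha,\beta>0$ with

$$\alpha\varphi(\|x-y\|)\le q(x,y)\le\beta\omega(\|x-y\|)\qquad\forall x,y\in B.$$

This condition makes $q$ continuous, by the triangle inequality. If $\omega^2(t)=o(t)$, it also makes $q$ flat. Inequality (2) corresponds to $\varphi(t)=\omega(t)=t$.

## 3. Generalized proximal linearized algorithm

We allow each step to realize only a fraction of the best possible decrease of the model.

**Algorithm 1 (GPLA)**

**Step 1:** Choose $x^0\in\operatorname{dom}g$, $\sigma\in(0,1]$ and positive numbers $\{\lambda_k\}$.

**Step 2:** Take $w^k\in\partial h(x^k)$, and set

$$P_k(y)=G_{x^k,w^k}(y)+\frac1{2\lambda_k}q^2(x^k,y),\qquad\Delta_k=f(x^k)-\inf P_k .$$

**Step 3:** Find $x^{k+1}$ with $P_k(x^{k+1})\le f(x^k)-\sigma\Delta_k$. Increase $k$ and repeat from Step 2.

A *run* is an infinite sequence generated in this way. It is *exact* if $\sigma=1$, and *bounded* if $\{(x^k,w^k)\}$ is bounded. For finite-valued $h$, the latter just means that $\{x^k\}$ is bounded.

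**Remark 1.** Since $P_k\ge f$ and $P_k(x^k)=f(x^k)$, we have $0\le\Delta_k<\infty$. Thus Step 3 always has a solution when $\sigma<1$. Exact runs are the sequences (1). They include the sequences of the inexact algorithm in [6], whose inequality (16) says that $x^{k+1}$ solves (1) with $\lambda_k$ multiplied by a constant.

Write $q_k=q(x^k,x^{k+1})$ and $\delta_k=f(x^k)-f(x^{k+1})$. Let $E_k$ and $v^k$ be the values of $E$ and $v$ at $(x^k,w^k)$. Step 3 and the inequality $G_{x^k,w^k}\ge f$ give

$$\delta_k\ge\sigma\Delta_k+\frac{q_k^2}{2\lambda_k}.\tag{4}$$

Hence $f(x^k)$ decreases to a finite limit $f^*$, and $\sum_k\Delta_k<\infty$. We put $r_k=f(x^k)-f^*$.

The following theorem identifies the quasi distances for which the main result of [6] holds. The passage to the limit is of the kind used for majorization-minimization methods in [16].

**Theorem 1.** *Let $q$ be a continuous quasi distance.*

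1. *Suppose that $q$ is flat and $\inf\lambda_k>0$. Then each cluster point $(\hat x,\hat w)$ of $\{(x^k,w^k)\}$ satisfies $\hat w\in\partial g(\hat x)\cap\partial h(\hat x)$. In particular, every cluster point of $\{x^k\}$ in $\operatorname{int}(\operatorname{dom}h)$ is critical.*
2. *Suppose that $q$ is not flat. Then there are a semialgebraic $g$ and a point $x^0$ such that, for $h=0$ and $\lambda_k=1$, the point $x^0$ is not critical and the only run starting from it is constant.*

*Proof.* (1) By (3), for every $t\in[0,1]$,

$$\Delta_k\ge t\|v^k\|^2-\frac1{2\lambda_k}q^2(x^k,x^k+tv^k).\tag{5}$$

Along a subsequence converging to $(\hat x,\hat w)$, we have $v^k\to\hat v:=\operatorname{prox}_g(\hat x+\hat w)-\hat x$. Since $\Delta_k\to0$,

$$t\|\hat v\|^2\le\frac{q^2(\hat x,\hat x+t\hat v)}{2\inf\lambda_k}\qquad\forall t\in[0,1].$$

Flatness forces $\hat v=0$, which means $\hat w\in\partial g(\hat x)$. Closedness of the graph of $\partial h$ gives $\hat w\in\partial h(\hat x)$. The last assertion follows from the local boundedness of $\partial h$.

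(2) There are $x^0$, $v\ne0$ and $c,t_0>0$ with $q^2(x^0,x^0+tv)\ge ct$ on $[0,t_0]$. Define $g(x^0+tv)=-ct/4$ for $t\in[0,t_0]$, and $g=+\infty$ elsewhere. Then $0\notin\partial g(x^0)$. On the other hand, $P_0(x^0+tv)\ge ct/4$, so $x^0$ is the only point where $P_0\le f(x^0)$. □

**Remark 2.** The proof in [6] also uses boundedness of $\{w^k\}$ along the subsequence, and this cannot be omitted. On $\mathbb R_+$ take $g(x)=-\sqrt x/2$ and $h(x)=-\sqrt x$, with $q(x,y)=|x-y|$ and $\lambda_k=1$. An exact run from $x^0>0$ is positive and nonincreasing. No positive point is critical, so the run tends to $0$, where $\partial h$ is empty.

## 4. Global convergence

### 4.1. Sufficient conditions

For a non-Lipschitz quasi distance, $\sum q_k$ need not be the right quantity to estimate. We measure each step on the Euclidean scale that corresponds to its cost.

**Theorem 2.** *Let $g,h$ be tame, and let $q$ satisfy Condition $(0,\omega)$ for some modulus $\omega$. Consider a bounded run with $\bar\lambda=\sup\lambda_k<\infty$. If $\{\ell_k\}$ is a bounded nonnegative sequence with $\omega(\ell_k)\le Cq_k$ for some $C>0$ and all $k$, then $\sum_k\ell_k<\infty$.*

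*Proof.* Let $R\ge1$ bound $\|x^k\|$, $\|w^k\|$ and $\ell_k$. Take $\eta,\mu$ from Proposition 2, and take $\beta$ for the ball of radius $R+1$.

If $r_k=0$, then $q_k=0$ by (4), so $\ell_k=0$. Suppose that $0<r_k<\eta$, and put $\kappa=1/\mu(r_k)\le\min\{1,\sqrt{E_k}\}$. We distinguish two cases.

If $\ell_k\ge\kappa$, concavity gives $\omega(\ell_k)\ge\ell_k\omega(R)/R$. By (4),

$$\delta_k\ge\frac{\omega^2(\ell_k)}{2\bar\lambda C^2}\ge\frac{\omega^2(R)}{2\bar\lambda C^2R^2}\,\kappa\ell_k .$$

If $\ell_k<\kappa$, take $y$ from Proposition 1 with $\ell=\ell_k$. Then $q(x^k,y)\le\beta\omega(\ell_k)\le\beta Cq_k$. Using (4) twice,

$$\frac{\delta_k}{\sigma}\ge\Delta_k\ge\kappa\ell_k-\beta^2C^2\frac{q_k^2}{2\lambda_k}\ge\kappa\ell_k-\beta^2C^2\delta_k .$$

In both cases, with a constant $C'$ independent of $k$,

$$\ell_k\le C'\mu(r_k)(r_k-r_{k+1})\le C'\int_{r_{k+1}}^{r_k}\mu(r)\,dr .$$

Since $r_k\downarrow0$ and $\mu$ is integrable, the series converges. □

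**Corollary 1.** *Let $g,h$ be tame, and consider a bounded run with $\sup\lambda_k<\infty$.*

1. *If $q(x,y)\le\beta\|x-y\|$ on each bounded set, for some $\beta$ depending on the set, then $\sum q_k<\infty$ and $\{x^k\}$ converges.*
2. *If $q$ satisfies Condition $(\omega,\omega)$ for some modulus $\omega$, then $\sum\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges.*

*Proof.* For (2), apply Theorem 2 with $\ell_k=\|x^{k+1}-x^k\|$. For (1), apply it with $\omega(t)=t$ and $\ell_k=q_k$. For $j>k$ we then have $q(x^k,x^j)\le\sum_{i\ge k}q_i$, and the right side tends to $0$ with $k$. By continuity, any two cluster points satisfy $q(\hat x,\hat y)=q(\hat y,\hat x)=0$. Hence they coincide. □

### 4.2. Necessity

We now show that these two cases are the only ones. The obstruction is that slow descent in an expensive direction can pay for infinitely long travel in a cheap one.

**Proposition 3.** *Let $\varphi,\omega$ be tame moduli with $\omega^2(t)=o(t)$ and $\varphi=o(\omega)$. There are $\eta\in(0,1)$ and a definable, continuous, convex, strictly increasing function $\psi$ on $[0,\eta]$, differentiable on $(0,\eta)$, with the following property. Suppose that $\tau_0\in(0,\eta/2]$ and*

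$$\tau_{k+1}\in\arg\min_{\tau\in[0,\eta]}\Big\{\psi(\tau)+\tfrac12\omega^2(|\tau-\tau_k|)\Big\}.\tag{6}$$

*Then $\tau_k>0$, $\varepsilon_k:=\tau_k-\tau_{k+1}\ge0$, and there is a bounded nonconvergent real sequence $\{s_k\}$ with*

$$\varphi(|s_{k+1}-s_k|)\le\tau_k\,\omega(\varepsilon_k)\qquad\forall k.\tag{7}$$

*Proof.* For $\tau\in(0,1)$, let $e(\tau)$ be the largest $e\in(0,\tau^2]$ such that $\varphi\le\tau^2\omega$ on $[0,e]$. Put

$$K(\tau)=\min_{e(\tau)\le t\le1}\frac{\omega^2(t)}t,\qquad\psi(\tau)=\frac\tau8\min\{\tau,K(\tau/2)\},\qquad\psi(0)=0 .$$

These functions are definable and positive for $\tau>0$. On a small interval $[0,\eta]$, the function $\psi$ is continuous, strictly increasing, $C^2$ away from $0$, and either convex or concave. It is not concave, since $0<\psi(\tau)\le\tau^2/8$. For $0<\tau\le\eta/2$, convexity gives $\psi'(\tau)\le\psi(2\tau)/\tau\le K(\tau)/4$.

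Assume that $0<\tau_k\le\eta/2$. Monotonicity of $\psi$ gives $\varepsilon_k\ge0$. Comparing with $\tau=\tau_k$ in (6),

$$\tfrac12\omega^2(\varepsilon_k)\le\psi'(\tau_k)\varepsilon_k\le\tfrac14K(\tau_k)\varepsilon_k .$$

By the definition of $K$, this forces $\varepsilon_k<e(\tau_k)\le\tau_k^2$. In particular $\tau_{k+1}>0$, and the induction continues. Theorem 1, applied on the line, shows that $\lim\tau_k$ minimizes $\psi$. Therefore $\tau_k\to0$.

Put $\theta_k=\varepsilon_k/\tau_k\le\tau_k$. Since $\prod_k(1-\theta_k)=\lim\tau_k/\tau_0=0$, we have $\sum\theta_k=\infty$. Concavity gives

$$\varphi(\theta_k)\le\varphi(\varepsilon_k)/\tau_k\le\tau_k\omega(\varepsilon_k).$$

Let $s_0=0$ and $s_{k+1}=s_k\pm\theta_k$. Use the plus sign until the sequence exceeds $1$, then the minus sign until it becomes negative, and so on. This sequence has the required properties. □

**Theorem 3.** *Let $n\ge2$. Let $\omega$ be a tame modulus, and let $\varphi$ be zero or a tame modulus with $\varphi=O(\omega)$. The following statements are equivalent.*

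1. *For every quasi distance satisfying Condition $(\varphi,\omega)$ and all tame $g,h$, every bounded run with $0<\inf\lambda_k\le\sup\lambda_k<\infty$ converges to a critical point.*
2. *The same holds for exact runs with $h=0$ and $\lambda_k=1$.*
3. *$\omega^2(t)=o(t)$, and either $\omega(t)=O(t)$ or $\omega=O(\varphi)$.*

*Proof.* Under (3), Corollary 1 gives convergence and Theorem 1 gives criticality. Thus (3) implies (1), which clearly implies (2).

Suppose that (3) fails. Recall that quotients of definable functions have limits at $0$, possibly infinite. If $\omega^2(t)$ is not $o(t)$, the distance $\omega(\|x-y\|)$ satisfies Condition $(\varphi,\omega)$ and is not flat. Theorem 1(2) then contradicts (2).

In the remaining case, $\omega^2(t)=o(t)$ and the modulus $\varphi_1(t)=\varphi(t)+t$ is $o(\omega)$. Write $x=(x',x_n)$ and set

$$q(x,y)=\max\{\varphi_1(\|x'-y'\|),\ \omega(|x_n-y_n|)\}.$$

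This is a distance satisfying Condition $(\varphi,\omega)$. Apply Proposition 3 to $\varphi_1$ and $\omega$. Let $g(x)=\psi(x_n)$ for $x_n\in[0,\eta]$, and $g(x)=+\infty$ otherwise. Take $x^k=(s_k,0,\dots,0,\tau_k)$.

For all $y\in\operatorname{dom}g$, we have $P_k(y)\ge\psi(y_n)+\frac12\omega^2(|y_n-\tau_k|)$. By (7), equality holds at $y=x^{k+1}$. By (6), $\{x^k\}$ is therefore an exact run. It is bounded and does not converge. □

**Remark 3.** For $\varphi(t)=t^a$ and $\omega(t)=t^b$, with rational $0<b\le a\le1$, statement (3) reads $a=b>1/2$. Without a lower bound, it reads $b=1$. Even under (2), Theorem 3 gives convergence for nonsmooth $h$, which [6, Remark 5] does not. That remark, however, needs only the KL property of $f$, so neither result contains the other.

### 4.3. Divergence without ties

The preceding example exploits ties in the subproblem. For Hölder bounds, divergence can instead be unavoidable. In the classical spiral examples, such as the one in [17], the spiral is built into the objective. Here the objective is convex and radial, and the spiral is built into the distance.

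**Proposition 4.** *Let $1/2<b<a\le1$ be rational. There are an integer $m$ and a globally subanalytic distance $q$ on $\mathbb R^2$ such that:*

1. *$\|x-y\|^a\le q(x,y)\le\|x-y\|^b$ whenever $\|x-y\|\le1$;*
2. *for $g(x)=\max\{\|x\|-1,0\}^m$, $h=0$, $\sigma\in(0,1]$ and $0<c_1\le\lambda_k\le c_2$, every run with $\|x^0\|-1$ positive and small enough has the whole unit circle as its set of cluster points.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $z(x)=\min\{\max\{|x|-1,0\},1\}$ and $W=z^2/4$. Let $F(x)=\frac{x}{|x|}e^{-i/z(x)}$ if $z(x)>0$, and $F(x)=1$ otherwise. Define

$$d(x,y)=\min\{W(x),W(y)\}\,|F(x)-F(y)|^b+|W(x)-W(y)|,$$

$$q(x,y)=\max\{|x-y|^a,\ d(x,y)\}.$$

*The function $q$ is a distance.* The function $D(x,y)=|F(x)-F(y)|^b$ satisfies the triangle inequality and is at most $2$. Given $x,y,x'$, let $W_0=\min\{W(x),W(x')\}$. If $W(y)\ge W_0$, the inequality $d(x,x')\le d(x,y)+d(y,x')$ is immediate. Otherwise it follows from

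$$W_0D(x,x')\le W(y)\big(D(x,y)+D(y,x')\big)+2(W_0-W(y))$$

and the identity

$$|W(x)-W(x')|+2(W_0-W(y))=|W(x)-W(y)|+|W(y)-W(x')|.$$

*Bounds and definability.* Let $z_-\le z_+$ be the numbers $z(x),z(y)$. If $z_->0$, then $|F(x)-F(y)|\le2|x-y|/z_-^2$. Hence, in all cases, $d(x,y)\le\frac12|x-y|^b+\frac12|x-y|$, which proves (1).

Where $z_->0$ and $1/z_--1/z_+\le1$, the formula for $d$ involves only semialgebraic functions and the sine and cosine on $[-1,1]$. Elsewhere $z_+-z_-\ge z_+z_-$, so $|x-y|\ge z_+^2/2$. Since $d\le W(x)+W(y)\le z_+^2/2\le 1$, we have $q=|x-y|^a$ there. Thus $q$ is globally subanalytic.

*A lower bound for $\Delta_k$.* Put $A=2a/(2a-1)$ and $B=2b/(2b-1)$, so that $A<B$. Choose $m\ge4$ with

$$(m-1)B-\frac4{2b-1}>(m+1)A.\tag{8}$$

Below, $c$ and $C$ denote positive constants independent of $k$. Suppose that $z=z(x^k)$ is positive and small.

For $0<\theta\le1/3$, define $y$ by $1/z(y)=1/z+\theta$ and $\arg y=\arg x^k+\theta$. Then $F(y)=F(x^k)$ and $|y-x^k|\le3\theta$, so $q(x^k,y)\le(3\theta)^a$. Moreover,

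$$f(x^k)-f(y)\ge z^{m-1}(z-z(y))\ge\theta z^{m+1}/2 .$$

Taking $\theta$ to be a small multiple of $z^{(m+1)/(2a-1)}$ gives

$$\Delta_k\ge c\,z^{(m+1)A}.\tag{9}$$

*Every step turns.* Let $z'=z(x^{k+1})$, $\tau=z-z'$ and $s=|x^{k+1}-x^k|$. By (4) and (9), $\tau>0$ and

$$\frac{s^{2a}}{2c_2}\le mz^{m-1}\tau\le mz^{m-1}s .$$

Hence $s=O(z^3)$ as $z\to0$, and $z'\ge z/2$. Put $\zeta=1/z'-1/z$ and $\vartheta_k=\operatorname{Arg}(x^{k+1}/x^k)$. Both are $O(z)$, and $\zeta\ge\tau$.

Suppose that $\vartheta_k\le\zeta/2$. Then

$$|F(x^{k+1})-F(x^k)|=|1-e^{i(\vartheta_k-\zeta)}|\ge\zeta/\pi\ge\tau/\pi,$$

so $q_k\ge cz^2\tau^b$. Using (4) and maximizing over $\tau$,

$$\sigma\Delta_k\le mz^{m-1}\tau-cz^4\tau^{2b}\le Cz^{(m-1)B-4/(2b-1)}.$$

For small $z$, this contradicts (8) and (9). Therefore

$$\vartheta_k>\frac12\Big(\frac1{z(x^{k+1})}-\frac1{z(x^k)}\Big)>0 .$$

By induction, these estimates hold for all $k$. Since $\Delta_k\to0$, (9) gives $z(x^k)\to0$. Thus $\vartheta_k\to0$ and $\sum\vartheta_k=\infty$, which proves (2). □

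## 5. Safeguarded version

In the examples of Section 4, the iterates travel far for very little decrease. We prevent this by charging for Euclidean displacement at the rate $\sqrt{E_k}$. Computing this rate takes one convex Euclidean subproblem.

**Algorithm 2 (SGPLA)**

**Step 1:** Choose $x^0\in\operatorname{dom}g$, $\sigma\in(0,1]$ and positive numbers $\{\lambda_k\}$.

**Step 2:** Take $w^k\in\partial h(x^k)$, compute $v^k$ and $E_k$, and set

$$\widetilde P_k(y)=P_k(y)+\sqrt{E_k}\,\|y-x^k\|,\qquad\widetilde\Delta_k=f(x^k)-\min_{0\le t\le1}\widetilde P_k(x^k+tv^k).$$

**Step 3:** If $E_k=0$, then $x^k$ is critical; put $x^{k+1}=x^k$. Otherwise find $x^{k+1}\in\mathbb R^n$ with $\widetilde P_k(x^{k+1})\le f(x^k)-\sigma\widetilde\Delta_k$. Increase $k$ and repeat from Step 2.

For continuous $q$, Step 3 always has a solution. A global minimizer of $\widetilde P_k$ is admissible, and so is a minimizer on the segment $[x^k,x^k+v^k]$. In place of (4), we now have

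$$\delta_k\ge\sigma\widetilde\Delta_k+\frac{q_k^2}{2\lambda_k}+\sqrt{E_k}\,\|x^{k+1}-x^k\|.\tag{10}$$

**Theorem 4.** *Let $q$ be any continuous quasi distance, and let $\{x^k\}$ be generated by Algorithm 2, with a cluster point $\hat x\in\operatorname{int}(\operatorname{dom}h)$.*

1. *If $q$ is flat and $\inf\lambda_k>0$, or if $\lambda_k\to\infty$, then $\hat x$ is critical.*
2. *If $g,h$ are tame, then $\sum\|x^{k+1}-x^k\|<\infty$ and $x^k\to\hat x$.*

*Proof.* (1) By (3),

$$E_k+\tfrac12\|v^k\|^2-\sqrt{E_k}\,\|v^k\|=\tfrac12E_k+\tfrac12\big(\sqrt{E_k}-\|v^k\|\big)^2\ge\tfrac14\|v^k\|^2 .$$

Hence (5) holds for $\widetilde\Delta_k$, with $t\|v^k\|^2/4$ in place of $t\|v^k\|^2$. By (10), $\widetilde\Delta_k\to0$. In the flat case, the proof of Theorem 1(1) now applies. If $\lambda_k\to\infty$, the same passage to the limit with $t=1$ gives $\hat v=0$ directly.

(2) Take $\rho>0$ and $R$ such that $\|x\|,\|w\|\le R$ whenever $\|x-\hat x\|<\rho$ and $w\in\partial h(x)$. Take $\eta,\mu$ from Proposition 2, with $f^*=\lim f(x^k)$. If $\|x^k-\hat x\|<\rho$ and $0<r_k<\eta$, then (10) gives

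$$\|x^{k+1}-x^k\|\le\mu(r_k)\delta_k\le\int_{r_{k+1}}^{r_k}\mu(r)\,dr.\tag{11}$$

If $r_k=0$, then $x^{k+1}=x^k$, by (10) when $E_k>0$ and by Step 3 when $E_k=0$.

Choose $k_0$ with $r_{k_0}<\eta$ and $\|x^{k_0}-\hat x\|+\int_0^{r_{k_0}}\mu<\rho$. By induction, (11) keeps all later iterates within distance $\rho$ of $\hat x$. Summing it proves the claim. □

**Remark 4.** When $\lambda_k=1$, flatness cannot be weakened by any further change of algorithm that retains the inequality $\delta_k\ge q_k^2/2$. In the example of Theorem 1(2), no move away from the noncritical point $x^0$ satisfies this inequality.

## 6. Application: The optimal size of the firm with nonlinear adjustment costs

### 6.1. The model

We extend the model of [6, Section 5] to $n$ types of workers. The vector $x$ lists the employment levels. Revenue is concave, and the production cost is concave because of increasing returns. Let $h$ be minus the production cost. Let $g$ be the highest attainable profit minus the revenue, restricted to a closed convex set of feasible plans. Then $f=g-h$ is the unrealized profit.

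Quantity discounts make $h$ nonsmooth. For example, the cost may be the minimum of finitely many affine tariffs, in which case $h$ is finite and tame.

Hiring and firing may also exhibit economies of scale. We take

$$q(x,y)=\sum_{i=1}^n\nu_i(y_i-x_i),\qquad\nu_i(\pm t)=\rho_i^\pm\,t^{a_i^\pm}\quad(t\ge0),\tag{12}$$

with rational exponents $a_i^\pm\in(0,1]$ and coefficients $\rho_i^\pm\ge0$ such that $\rho_i^++\rho_i^->0$. Each $\nu_i$ is subadditive, so $q$ is a continuous quasi distance. It satisfies (2) only if all coefficients are positive and all exponents equal $1$. By (4) and (10), both algorithms produce worthwhile changes in the sense of [6].

Let $b_i$ be the smallest of the exponents $a_i^\pm$ that have a positive coefficient. The cost of hiring $t$ workers of type $i$ and then firing them is of order $t^{b_i}$ for small $t$.

### 6.2. When the size of the firm has a limit

**Theorem 5.** *The quasi distance (12) is flat if and only if $b_i>1/2$ for all $i$. Assume this, and consider bounded runs of Algorithm 1 with $0<\inf\lambda_k\le\sup\lambda_k<\infty$.*

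1. *If $b_1=\dots=b_n$, then for all tame $g,h$ every such run has finite Euclidean length and converges to a critical point.*
2. *Otherwise, for every $\sigma\in(0,1)$ there is a semialgebraic problem with such a run that does not converge.*

*Proof.* If $b_i\le1/2$, flatness fails in one of the two directions of the $i$-th axis. If all $b_i>1/2$, then Condition $(0,\omega)$ holds with $\omega(t)=t^{\min_i b_i}$, so $q$ is flat.

(1) Let $b$ be the common value, and fix $i$. Choose the sign for which $\nu_i(\pm t)=\rho t^b$ with $\rho>0$, and put

$$\ell_k=\max\{\pm(x_i^{k+1}-x_i^k),0\}.$$

Then $\rho\ell_k^b\le q_k$, so $\sum\ell_k<\infty$ by Theorem 2. Since

$$|x_i^{k+1}-x_i^k|=2\ell_k\mp(x_i^{k+1}-x_i^k)$$

and the run is bounded, the $i$-th coordinate has finite variation. The limit is critical by Theorem 1.

(2) Let $b_j<b_i$. After reflecting the $j$-th coordinate if necessary, $\omega(t):=\nu_j(-t)=\rho t^{b_j}$ with $\rho>0$. Apply Proposition 3, in the semialgebraic structure, to $\omega$ and $\varphi(t)=\nu_i(t)+\nu_i(-t)$.

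Let $h=0$ and $\lambda_k=1$. Let $g(x)=\psi(x_j)$ for $x_j\in[0,\eta]$, and $g(x)=+\infty$ otherwise. Take $x_j^k=\tau_k$ and $x_i^k=s_k$, with the other coordinates fixed. By (6),

$$\Delta_k=\psi(\tau_k)-\psi(\tau_{k+1})-\tfrac12\omega^2(\varepsilon_k).$$

If $\varepsilon_k>0$, the optimality condition in (6) reads $\psi'(\tau_{k+1})\varepsilon_k=b_j\omega^2(\varepsilon_k)$. Convexity of $\psi$ then gives $\Delta_k\ge(b_j-\frac12)\omega^2(\varepsilon_k)$, which is also true when $\varepsilon_k=0$.

By (7), $q_k\le(1+\tau_k)\omega(\varepsilon_k)$. Hence, for $\tau_0$ small enough,

$$P_k(x^{k+1})-\inf P_k\le\tfrac32\tau_0\,\omega^2(\varepsilon_k)\le(1-\sigma)\Delta_k\qquad\forall k.$$

Thus $\{x^k\}$ is a bounded run, and it does not converge. □

Only the order of the round-trip costs matters. Firing may be free, and hiring and firing may follow different power laws. When these orders differ between types, an entrepreneur who optimizes approximately may hire and fire one type of worker forever. Under Algorithm 2, with tame data and finite-valued $h$, this cannot happen in a bounded run, whatever the exponents.

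## 7. Conclusions

For parameters bounded away from zero, flatness is the exact condition on a continuous quasi distance under which the main theorem of [6] holds at interior cluster points. For tame data and bounded runs, we have also classified the bounds by tame moduli that guarantee convergence of the whole sequence to a critical point. The safeguarded algorithm needs no such bounds.

Theorem 3 concerns classes of quasi distances, and Theorem 5(2) concerns inexact runs. We do not know whether bounded exact runs on tame data converge for the particular costs (12) when the exponents $b_i>1/2$ differ.

## References

[1] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, Rev. Française Inform. Recherche Opér. 4 (1970) 154–159.

[2] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

[3] W. Sun, R.J.B. Sampaio, M.A.B. Candido, Proximal point algorithm for minimization of DC functions, J. Comput. Math. 21 (2003) 451–462.

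[4] F.G. Moreno, P.R. Oliveira, A. Soubeyran, A proximal algorithm with quasi distance. Application to habit's formation, Optimization 61 (2012) 1383–1403.

[5] G.C. Bento, A. Soubeyran, Generalized inexact proximal algorithms: routine's formation with resistance to change, following worthwhile changes, J. Optim. Theory Appl. 166 (2015) 172–187.

[6] J.C. Souza, P.R. Oliveira, A. Soubeyran, A generalized proximal linearized algorithm for DC functions with application to the optimal size of the firm problem, Preprint, Optimization Online (2016).

[7] J.X. Cruz Neto, P.R. Oliveira, A. Soubeyran, J.C.O. Souza, A generalized proximal linearized algorithm for DC functions with application to the optimal size of the firm problem, Ann. Oper. Res. 289 (2020) 313–339.

[8] H.A. Le Thi, V.N. Huynh, T. Pham Dinh, Convergence analysis of difference-of-convex algorithm with subanalytic data, J. Optim. Theory Appl. 179 (2018) 103–126.

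[9] S. Banert, R.I. Boţ, A general double-proximal gradient algorithm for d.c. programming, Math. Program. 178 (2019) 301–326.

[10] T. Liu, T.K. Pong, A. Takeda, A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection, Comput. Optim. Appl. 73 (2019) 69–100.

[11] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010) 3319–3363.

[12] L. Dello Schiavo, J. Maas, F. Pedrotti, Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces, (2023) arXiv:2304.05239.

[13] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[14] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[15] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

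[16] M. Razaviyayn, M. Hong, Z.-Q. Luo, A unified convergence analysis of block successive minimization methods for nonsmooth optimization, SIAM J. Optim. 23 (2013) 1126–1153.

[17] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.
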